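# A Razor for Every Prior:

Claude

*Autonomous unpublished manuscript*

# How Refining the Question Decides What Is Simple

**Abstract**

Kelly derives Ockham's razor from efficient convergence to the truth, without a prior probability. The derivation is relative to a question, and some questions must be refined before it applies. I determine which methods can be justified by choosing the refinement. When the data are noisy, a convergent method that always answers is piece-meal efficient for some refinement just in case it always reports the answer that some fixed prior makes more probable than not. For efficiency under transfinite retraction bounds, I give an exact criterion that applies to every problem with countably many inputs, and I show that one extra yes-or-no question can do whatever any refinement can. Admitting only well-founded refinements rescues the piece-meal razor in curve fitting, but not in Kelly's own example.

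## 0.1 Circularity and the Choice of Question

Suppose that the color of our observations will change only finitely often. Why believe that the present color is the last? A Bayesian can produce a prior that recommends the belief, but can just as easily produce one that recommends the opposite. Kelly (2002) proposes a way out of this circle. Fix a question, and ask for a method that converges to the true answer with as few retractions as possible in the worst case. He shows that such a method must obey Ockham's razor, for a concept of simplicity determined by the structure of the problem. No prior appears in the argument.

The argument does not reach the question about the final color, however, for that question cannot be answered under any retraction bound, finite or transfinite. Nor does it help to ask for *piece-meal* efficiency, which minimizes retractions about each answer separately.[1] In his last paragraph, Kelly obtains the intuitive verdict by refining the question, so that it also asks how many changes there will be. He then worries that the choice of refinement may have smuggled in the intuition it was meant to explain.

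How much can be smuggled in? One might hope that it is not much, since a refinement keeps the same worlds, the same data, and every distinction drawn by the original question.[2] I will show that, when the data are noisy, the freedom to choose a refinement is *exactly* the freedom to choose a prior: among convergent methods that always answer, the two devices justify the same ones. Kelly's theorem about a fixed question is untouched. But if the question may be refined, his argument needs an account of which refinements are legitimate, just as the Bayesian argument needs an account of which priors are.[3]

[1] Kelly credits piece-meal efficiency to Schulte's (2000) study of conservation laws.

[2] It is familiar that *replacing* a question about green with one about grue changes the efficient method (Chart 2000; Kelly 2002, section 3).

[3] Luo and Schulte (2006) fix a problem and characterize its efficient methods. I fix a method and look for a problem. The closest earlier result on refinements is due to Baltag, Gierasimczuk and Smets (2016), who show that every solvable problem has a refinement that can be solved by conditioning on an ordering of its answers. Their construction is free to choose the method. Here the method is given in advance and must come out uniquely optimal.

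## 0.2 The Main Results

Fix a countable set of inputs. The **presupposition** is a nonempty set $W$ of infinite input sequences, called **worlds**. A **history** is a finite initial segment of a world, and $[\sigma]$ is the set of worlds that present history $\sigma$. These sets generate the topology on $W$. The **parent** $\tau^-$ of a nonempty history $\tau$ results from deleting its last input. A **problem** $P$ is a partition of $W$ into **answers**, and $A_w$ is the answer true in $w$.

A **method** assigns an answer or '?' to each history. It **solves** $P$ just in case it stabilizes to $A_w$ in each world $w$. It is **bold** just in case it never outputs '?'. Method $M$ **retracts** at $\tau$ just in case $M(\tau^-)$ is an answer and $M(\tau)\neq M(\tau^-)$. A solution is **efficient** just in case it achieves the least retraction bound in each subproblem (cf. section 4).

The **decision problem** for answer $D$ has the answers $D$ and $\neg D$. A method $N$ determines a method $N_D$ for it, by reading each answer other than $D$ as $\neg D$. A solution $N$ is **piece-meal efficient** just in case each $N_D$ is efficient.

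A partition $Q$ of $W$ **refines** $P$ just in case each answer to $Q$ is included in an answer to $P$. A method for $Q$ **induces** a method for $P$, by weakening each answer it outputs to the corresponding answer to $P$. Say that $Q$ **vindicates** $M$ just in case $M$ is induced by an efficient solution to $Q$. Say that $Q$ vindicates $M$ **piece-meal** just in case $M$ is induced by a piece-meal efficient solution to $Q$. Vindication is exclusive: if $Q$ vindicates $M$ in either sense, then no solution to $Q$ that ever contradicts $M$ is efficient in that sense (proposition 8).

Here are three other things one might say in favor of a solution $M$.

- $M$ is **Bayesian** just in case some countably additive prior $p$, positive on each $[\sigma]$, satisfies $p(M(\sigma)\mid[\sigma])>1/2$ for each history $\sigma$.
- $M$ is **time-admissible** just in case no solution stabilizes at least as early in every world and earlier in some.
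- $M$ is **projective** just in case each history $\sigma$ has a **quiet** world, which is a world in $[\sigma]$ along which $M$ never retracts after $\sigma$.

A projective method never holds an opinion that it is certain to abandon. That is a very weak requirement. One can satisfy it by betting on any world at all until that world is refuted.

A problem is **noisy** just in case each answer compatible with a history is compatible with at least two values of the next input. Curve fitting with inexact measurements is noisy, and so is the final color problem. Every problem becomes noisy if an irrelevant coin toss is appended to each input. The main result is as follows.

**Proposition 1** *Let $M$ be a bold solution to a noisy problem. The following are equivalent:*

1. *some refinement vindicates $M$ piece-meal;*
2. *$M$ is Bayesian;*
3. *$M$ is time-admissible;*
4. *$M$ is projective.*

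This is a complete class theorem in the style of Wald (1950), with refinements playing the part of priors.[4] It follows from a sharper result. Say that $M$ **adopts** $A$ at $\tau$ just in case $M(\tau)=A\neq M(\tau^-)$. The adoption is **foretold** just in case $A\cap[\tau^-]\subseteq[\tau]$, so that $A$ entailed the very input on which it was adopted. A method is **consistent** just in case it never outputs a refuted answer. It is **cycle-free** just in case it never returns to an answer after replacing it with another.

**Proposition 2** *Let $M$ be a bold solution to $P$.*

1. *If some refinement vindicates $M$ piece-meal, then $M$ is projective and makes no foretold adoption.*
2. *The converse holds if no answer to $P$, viewed as a subspace, has an isolated world. Moreover, the refinement $Q$ and its piece-meal efficient solution $N$ can then be chosen so that:*
   - *(a) each decision problem requires at most two retractions;*
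   - *(b) $N(\sigma)$ is the only answer to $Q$ whose intersection with $[\sigma]$ is nonempty and closed;*
   - *(c) $N$ is the only bold, consistent, cycle-free solution to $Q$.*

Genin and Kelly (2019) develop a later version of the razor, which favors closed answers and is derived from cycle avoidance. Clauses (b) and (c) show that the same refinement singles out $M$ by those standards as well.

Ordinary efficiency is no more resistant to refinement. Say that a method is **bounded** just in case it retracts only finitely often along each infinite sequence whose initial segments are all histories. If $W$ is closed, every solution is bounded. For $Y\subseteq W$, let $P\wedge Y$ be the refinement that asks $P$ and also asks whether $Y$ is true.

**Proposition 3** *Suppose that $W$ has no isolated world, and let $M$ be any solution to $P$. Then some refinement vindicates $M$ if and only if $M$ is bounded and projective. In that case, a refinement of the form $P\wedge Y$ does so.*

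Section 5 removes the assumption about isolated worlds and determines the least complexity of a vindicating refinement. Meanwhile, it follows that any unrefuted answer can be made the one that efficiency favors.

**Proposition 4** *Let $w$ be a world. Say that a method bets on $w$ just in case it outputs $A_w$ at each history presented by $w$.*

1. *If $P$ has an efficient solution and $W$ has no isolated world, then some $P\wedge Y$ vindicates a solution that bets on $w$.*
2. *If $P$ is solvable and noisy, then some refinement vindicates, piece-meal, a solution that bets on $w$.*

In particular, Kelly's remedy is available for every solvable, noisy problem. It is also available to each of his opponents.

[4] The equivalence of (3) and (4) is due to Schulte (1999), from whom I borrow the idea of projecting a conjecture. Their equivalence with (2) is an easy use of rapidly decreasing weights (cf. the "big-stepped" probabilities of Benferhat et al. 1999). The new part is (1).

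## 0.3 Efficiency Arguments for Other Razors

Some examples will show how refinement works. Recall that, for Kelly, a world has simplicity degree zero if it eventually verifies its answer. A world of degree at least $n$ has degree at least $n+1$ if each of its histories is shared by a world of degree at least $n$ that has a different answer. An efficient method may retract only when the greatest degree compatible with experience drops.

**Uniformity of nature.** Allow all sequences of green and blue, and ask whether every input will be green. The green world has degree 1 and all others have degree 0, so efficiency favors "always green".

Now fix a large $n$, and let $Y$ say that the first $n$ inputs are green, the next is blue, and exactly one later input is green. In $P\wedge Y$, the green world still has degree 1, as do the worlds in $Y$. But the world that turns permanently blue after $n$ green inputs has degree 2. So an efficient method that answers at all during the first $n$ green inputs must say that the color will change. Curiosity about what happens after a change has made the change the simplest possibility.

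**The final color.** Allow the eventually constant sequences, and ask for the final color. Let $M$ be any bold, projective solution, however perverse. Refine the question by asking how many times $M$ will retract, and let $D_n$ be the answer "exactly $n$ times". This is a refinement, since each retraction switches between the two colors.

Nature can always force another retraction, and by projectivity she can always refrain from doing so. Hence the closure of $D_n$ is $D_0\cup\dots\cup D_n$. In the decision problem for $D_n$, the worlds in $D_m$ have degree 2, 1, or 0, according as $m<n$, $m=n$, or $m>n$. So the method that outputs the current count is piece-meal efficient, and it induces $M$. Apart from bookkeeping about the first input, Kelly's refinement is the special case in which $M$ is the rule he wishes to justify.

This trick does not work in general. With more answers, the count need not determine the answer. If one asks for both, two refined answers may be favored at once, each in its own decision problem, and no bold method can oblige both. The proof of proposition 2 removes all such conflicts simultaneously.

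**Counting changes.** Keep the same worlds, but ask how many changes there will be. Suppose that $k$ changes have been seen and that a bold solution says something other than "$k$". If the color stays constant, the method must eventually adopt "$k$", and the adoption is foretold. So by proposition 2.1, no refinement vindicates the method piece-meal. Here the razor is proof against refinement. But append a coin toss to each input, and proposition 4 lets us make any unrefuted count the favored one.

## 0.4 Simplicity and Efficiency Defined

The definitions in this section are Kelly's (2002, sections 5 and 7). Write $\sigma\sqsubseteq\tau$ when history or world $\tau$ extends $\sigma$, and $\sigma\sqsubset\tau$ when it does so properly. Let $()$ be the empty history.

The **extended ordinals** result from inserting a **non-ordinal** $\overleftarrow{\lambda}$ immediately below each limit ordinal $\lambda$. They are well-ordered. Fix a problem. The **simplicity** $s(w)$ of a world will be an extended ordinal or $\infty$. The **anomaly complexity** $s(\sigma)$ of a history is the least upper bound of $s(w)$ over $w\in[\sigma]$.

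Answer $A$ is **$\alpha$-verified** by $\sigma$ just in case each $v\in[\sigma]$ with $s(v)\geq\alpha$ is in $A$. An extension $\tau$ of $\sigma$ is **$\alpha$-dry** given $\sigma$ just in case $s(\theta)$ is non-ordinal whenever $\sigma\sqsubseteq\theta\sqsubset\tau$ and $s(\theta)<\alpha$. By recursion on $\alpha$, let $s(w)=\alpha$ just in case $w$ has no smaller simplicity and presents some $\sigma$ such that:

> s1. $A_w$ is $\alpha$-verified by $\sigma$;
>
> s2. if $\alpha$ is non-ordinal, then $A_w$ is $s(\tau)$-verified by each $\tau$ that is $\alpha$-dry given $\sigma$.

When $s(\tau)\geq\alpha$, the demand in (s2) follows from (s1), so the recursion uses only earlier values. If there is no such $\alpha$, then $s(w)=\infty$.

An **anomaly** occurs at $\tau$ just in case $s(\tau^-)$ is an ordinal and $s(\tau)<s(\tau^-)$. By Kelly's propositions 3 and 5,

> a solution is retraction-efficient just in case $s(())<\infty$ and the solution retracts only at anomalies.

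I take this as the working definition of efficiency, and the proofs rely on none of his other results. By his proposition 1, each answer output by an efficient solution is the Ockham answer.

## 0.5 Support Defined

A refinement makes a world simple by surrounding it with a hierarchy of distinctions among nearby worlds. If there are too few nearby worlds, there may be no room for the hierarchy. The general criterion compares the room that a method needs with the room that it has.

A **budget** for $M$ is a map $h$ from histories to extended ordinals that never increases under extension, such that $h(\tau^-)$ is an ordinal greater than $h(\tau)$ whenever $M$ retracts at $\tau$. This adapts the ordinal counters of Freivalds and Smith (1993). A method has a budget just in case it is bounded, in which case it has a pointwise **least budget** $\rho$ (proposition 9).

A **departure** from world $w$ is a history that $w$ does not present, but whose parent it does. Define sets $K_\beta$ of histories by recursion on ordinals $\beta$:

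> $w$ is a **$\beta$-witness** at $\sigma$ just in case $w$ is quiet for $M$ at $\sigma$ and, for each ordinal $\gamma<\beta$, there are arbitrarily long departures from $w$ in $K_\gamma$;
>
> $\sigma\in K_\beta$ just in case there is a $\beta$-witness at $\sigma$.

This is a version of the Cantor–Bendixson construction in which only the worlds that $M$ bets on count. Say that $M$ is **supported** just in case $M$ is bounded and $\sigma\in K_\beta$ for each history $\sigma$ and each ordinal $\beta\leq\rho(\sigma)$. The condition depends only on $W$ and on where $M$ retracts.

**Proposition 5** *Let $M$ be any solution to any problem $P$. The following are equivalent:*

1. *some refinement vindicates $M$;*
2. *$M$ is supported;*
3. *some refinement of the form $P\wedge Y$ vindicates $M$.*

*In that case, the least anomaly complexity $s(())$ of a vindicating refinement is $\rho(())$, and it is attained by some $P\wedge Y$.*

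So the extra question need not cost anything beyond the budget that $M$ already requires.

For an illustration, return to the uniformity problem, but presuppose that blue, once seen, persists forever. Every world other than the green one is isolated, so only the green world can be a 1-witness. Every bounded solution has $\rho\geq1$ on green histories. Hence a supported solution never retracts in the green world, and no refinement overturns the razor.

## 0.6 What Survives Refinement

A natural reply to these results is to restrict the refinements by a structural condition. Say that answer $D$ **precedes** answer $D'$ just in case $D\neq D'$ and $D$ meets the closure of $D'$ (cf. the simplicity relation of Genin and Kelly 2019). A problem is **well-founded** just in case each nonempty set of its answers has a member preceded by no other member.

**Proposition 6** *Let $A$ be an answer to $P$ such that $A\cap[\sigma]$ is nonempty, closed, and has empty interior. Let $N$ be a piece-meal efficient solution to a well-founded refinement of $P$. If $N$ outputs an answer at $\sigma$, then that answer entails $A$.*

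Suppose, for example, that the $n$th input is a rational number differing by less than a fixed $\epsilon$ from the value at $n$ of an unknown polynomial, and that we ask for its degree. The least degree compatible with $\sigma$ satisfies the hypothesis. Higher degrees eventually reveal themselves, and a small term of higher degree can be added without disturbing finitely many data. So although some refinement makes piece-meal efficiency favor a needlessly high degree, no well-founded refinement does.

The reply has two limits. First, it does not protect ordinary efficiency. In the uniformity example of section 3, replace $Y$ with the question whether the first blue input is the $(n+1)$st and, if so, whether zero, one, or more green inputs follow it. That refinement is well-founded, and it overturns "always green" just as before.

Second, it does not help with the example that prompted Kelly's worry. Every bold, projective solution to the final color problem is vindicated piece-meal by its own answers $D_0,D_1,\dots$, and precedence orders these exactly as it orders the numbers of color changes. I have not determined which methods the well-founded refinements vindicate in general.

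## 0.7 References

Baltag, A., Gierasimczuk, N. and Smets, S. (2016) "On the Solvability of Inductive Problems: A Study in Epistemic Topology", *Proceedings of TARK 2015*, arXiv:1606.07518.

Benferhat, S., Dubois, D. and Prade, H. (1999) "Possibilistic and Standard Probabilistic Semantics of Conditional Knowledge Bases", *Journal of Logic and Computation* 9: 873-895.

Chart, D. (2000) "Schulte and Goodman's Riddle", *The British Journal for the Philosophy of Science* 51: 147-149.

Freivalds, R. and Smith, C. (1993) "On the Role of Procrastination in Machine Learning", *Information and Computation* 107: 237-271.

Genin, K. and Kelly, K. (2019) "Theory Choice, Theory Change, and Inductive Truth-Conduciveness", *Studia Logica* 107: 949-989.

Gold, E. M. (1967) "Language Identification in the Limit", *Information and Control* 10: 447-474.

Kelly, K. (2002) "A Close Shave with Realism: How Ockham's Razor Helps Us Find the Truth", circulation draft of December 6, Carnegie Mellon University.

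Luo, W. and Schulte, O. (2006) "Mind Change Efficient Learning", *Information and Computation* 204: 989-1011.

Schulte, O. (1999) "Means-Ends Epistemology", *The British Journal for the Philosophy of Science* 50: 1-31.

Schulte, O. (2000) "Inferring Conservation Laws in Particle Physics: A Case Study in the Problem of Induction", *The British Journal for the Philosophy of Science* 51: 771-806.

Wald, A. (1950) *Statistical Decision Functions*, New York: Wiley.

## 0.8 Appendix I: Proofs of Main Propositions

Let $w|n$ be the history of length $n$ presented by $w$. A **block** is a set of histories that has a least member, its **root**, and that contains each history between the root and any member. An **exit** of a block is a history outside it whose parent is inside it. A world **settles** in a block just in case all its sufficiently long histories lie there. A set of histories **accumulates** at $w$ just in case, for each $n$, it has a member that extends $w|n$ but is not presented by $w$.

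Propositions 7 through 11 are lemmas, proved in appendix II.

**Proof of proposition 1.** Statements (2), (3) and (4) are equivalent by proposition 10, and (1) implies (4) by proposition 2.1. Assume (4). Since the problem is noisy, no answer has an isolated world. If $M$ adopts $A$ at $\tau$, then a quiet world at $\tau$ is in $A$, so $A$ meets $[\tau^-]$. By noise, $A$ is compatible with two inputs following $\tau^-$, so the adoption is not foretold. Proposition 2.2 yields (1). $\dashv$

**Proof of proposition 2, part 1.** Let $N$ be a piece-meal efficient solution inducing $M$. Given $\sigma$, let $D=N(\sigma)$. By proposition 8, some world in $[\sigma]$ presents no anomaly after $\sigma$ in the decision problem for $D$. In that world $N$ retains $D$, so $M$ never retracts after $\sigma$. Hence $M$ is projective.

Suppose that $M$ makes a foretold adoption of $A$ at $\tau$, and let $D=N(\tau)\subseteq A$. Then $N_D$ retracts at $\tau$. Each world in $[\tau^-]\setminus[\tau]$ refutes $D$ with its next input, so it has simplicity 0 in the decision problem for $D$. Hence $s(\tau^-)=s(\tau)$, and no anomaly occurs at $\tau$. Contradiction. $\dashv$

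**Proof of proposition 2, part 2.** Suppose that no answer has an isolated world, so that $W$ has none either. Let $M$ be projective and make no foretold adoption. Call a block **thin** just in case each member is presented by a world that settles in the block and is also extended by an exit of the block.

*Step 1: cutting the histories into blocks.* Begin a new **$M$-block** at $()$ and at each history at which $M$ retracts. Each world settles in some $M$-block. By projectivity, each member of an $M$-block is presented by a world that settles there.

For each $M$-block $B$, choose a world $a_B$ that settles in $B$. The members of $B$ presented by $a_B$ form the **anchor** of $B$. The anchor is thin, because $a_B$ is not isolated. The rest of $B$ falls into **side blocks** $\{\theta\in B:\tau\sqsubseteq\theta\}$, one for each departure $\tau$ from $a_B$ that lies in $B$.

Let $C$ be a side block, and let $E$ be the set of members of $C$ that have an extension outside $C$. Then $E$ is empty or is a block with the same root as $C$. For each minimal member $\tau$ of $C\setminus E$, all extensions of $\tau$ lie in $C$. Choose a world $z_\tau\in[\tau]$ for each such $\tau$. The **core** of $C$ consists of $E$ together with all $\theta$ such that $\tau\sqsubseteq\theta\sqsubset z_\tau$ for one of these $\tau$. It is a block with the same root as $C$.

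The core is thin. For members along some $z_\tau$ from $\tau$ onward, this holds because $z_\tau$ is not isolated. So let $\theta\in E$. Then $\theta$ has an extension outside $C$, and hence is extended by an exit of the core. Also, some world through $\theta$ settles in $C$. Either that world stays in $E$, or it passes through a minimal $\tau\in C\setminus E$, in which case $z_\tau$ presents $\theta$ and settles in the core.

Let $F_\tau=[\tau]\setminus\{z_\tau\}$, which is nonempty. Each world either settles in exactly one anchor or core, or else belongs to exactly one $F_\tau$.

*Step 2: finding accumulation points.* Call the root of an anchor or core a **slot**, and an **$A$-slot** if $M$ outputs $A$ there.

Claim I: if $M$ outputs $A$ on $M$-block $B$, then the $A$-slots accumulate at $a_B$.

For let $\theta$ be in the anchor of $B$. Since $a_B$ is in $A$ and is not isolated in $A$, there is another world $v\in A\cap[\theta]$. Let $\tau$ be the departure from $a_B$ that $v$ presents. If $M(\tau)=A$, then $\tau$ is the root of a side block, and so is an $A$-slot. Otherwise $M$ adopts $A$ further along $v$, and that history is an $A$-slot. Either way, an $A$-slot extends $\theta$ and is not presented by $a_B$.

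Claim II: for each $A$-slot $\tau\neq()$, the $A$-slots accumulate at some world in $[\tau^-]\setminus[\tau]$.

If $\tau$ is the root of a core inside $B$, then $a_B$ is such a world, by claim I. Otherwise $M$ adopts $A$ at $\tau$. The adoption is not foretold, so there is a world $v\in A\cap[\tau^-]\setminus[\tau]$. Since $M(\tau^-)\neq A$, the $M$-block $B'$ in which $v$ settles has its root along $v$, properly beyond $\tau^-$. Hence $a_{B'}\in[\tau^-]\setminus[\tau]$, and claim I applies.

*Step 3: the refinement.* For each $A$, apply proposition 11 to the set of nonempty $A$-slots, and call the resulting classes **teams**. Let $\{()\}$ be one more team. So the members of a team $Z$ are pairwise incomparable and receive the same answer from $M$. Also, for each nonempty $\tau\in Z$, the team $Z$ accumulates at some world in $[\tau^-]$.

Let $D_Z$ be the set of worlds that settle in an anchor or core whose root is in $Z$. Let $Q$ consist of all the $D_Z$ and all the $F_\tau$. Let $N$ output $D_Z$ throughout the anchors and cores rooted in $Z$, and output $F_\tau$ at the extensions of $\tau$ not presented by $z_\tau$. Then $Q$ partitions $W$, and $N$ is a bold, consistent solution to $Q$. Since $M$ solves $P$, it follows that $Q$ refines $P$ and that $N$ induces $M$.

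*Step 4: efficiency.* In the decision problem for $F_\tau$, world $z_\tau$ has simplicity 1 and all others have simplicity 0. The method $N_{F_\tau}$ retracts only at departures from $z_\tau$, which are anomalies.

Now consider the decision problem for $D=D_Z$. Let $U$ be the set of worlds that present a member of $Z$, and let $L$ be the set of worlds at which $Z$ accumulates. These sets are disjoint, since the members of $Z$ are incomparable.

- A world in $U\setminus D$ leaves its block rooted in $Z$ and cannot enter another, so it refutes $D$. A world outside $U\cup L$ presents a history comparable with no member of $Z$, so it also refutes $D$. All these worlds have simplicity 0.
- A world in $D$ never verifies $D$, by thinness. But $D$ is 1-verified by each member of $Z$. So the worlds in $D$ have simplicity 1.
- A world in $L$ is outside $D$ and shares each of its histories with a world in $D$, so its simplicity is at least 2. All worlds of simplicity at least 2 are in $L$, so they agree on $\neg D$ and have simplicity exactly 2.

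The method $N_D$ retracts only at nonempty members of $Z$ and at exits of the blocks rooted in $Z$. At a nonempty $\tau\in Z$, complexity drops from 2 to 1, since $[\tau^-]$ meets $L$ and $[\tau]$ does not. At an exit, it drops from 1 to 0. So $N$ is piece-meal efficient, and (a) holds.

*Step 5: uniqueness.* The members of a team are incomparable, and no $F_\tau$ is ever retracted, so $N$ is cycle-free. Hence $N(\sigma)\cap[\sigma]$ is the set of worlds quiet for $N$ at $\sigma$, which is closed. It is nonempty because $N$ is consistent.

Let $D\neq N(\sigma)$ be an answer that meets $[\sigma]$. Then $N$ adopts $D$ at some $\tau\sqsupset\sigma$. By step 4, $[\tau^-]$ contains a world $u$ that is outside $D$ but in the closure of $D$. This proves (b). Finally, suppose that some solution outputs $D$ at $\sigma$. Nature can present $u$ until the solution outputs the answer true in $u$, and can then continue with a world in $D$, forcing a return to $D$. This proves (c). $\dashv$

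**Proof of proposition 3.** By proposition 5, it suffices to show that a bounded $M$ is supported just in case it is projective. Projectivity says that $K_0$ contains every history, so support implies it. Conversely, suppose that $M$ is projective and that each $K_\gamma$ with $\gamma<\beta$ contains every history. No world is isolated, so each world has arbitrarily long departures. Hence every quiet world is a $\beta$-witness. By induction, each $K_\beta$ contains every history. $\dashv$

**Proof of proposition 4.** Part 1: let $M_0$ be an efficient solution to $P$. Then $s$ is a budget for $M_0$, and $M_0$ is projective by proposition 8. Let $M$ output $A_w$ along $w$ and agree with $M_0$ elsewhere. Then $M$ is a projective solution. It has the budget that takes a fixed ordinal value greater than $s(())$ along $w$ and agrees with $s$ elsewhere. Apply propositions 9 and 3.

Part 2: the construction is identification by enumeration (Gold 1967). Let $M_0$ solve $P$. For each $\sigma$ at which $M_0$ outputs an answer, the worlds quiet for $M_0$ at $\sigma$ form a closed subset of that answer. These countably many sets cover $W$. List the nonempty ones, with $\{w\}$ placed first. Let $M(\tau)$ be the answer that includes the first listed set meeting $[\tau]$.

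Any world of that set in $[\tau]$ is quiet at $\tau$, so $M$ is projective. Each world eventually refutes the finitely many closed sets listed before the first one containing it, so $M$ solves $P$. Clearly $M$ is bold and bets on $w$. Apply proposition 1. $\dashv$

**Proof of proposition 5.** Clearly (3) implies (1).

$1\Rightarrow2$. Let $N$ be an efficient solution to a refinement $Q$, let $N$ induce $M$, and compute $s$ in $Q$. Since $M$ retracts only where $N$ does, $s$ is a budget for $M$. So $M$ is bounded and $\rho\leq s$. This also gives the lower bound on complexity.

It remains to show, by induction on the ordinal $\beta$, that $\beta\leq s(\sigma)$ implies $\sigma\in K_\beta$. By proposition 8, some $w\in[\sigma]$ with $s(w)\geq\beta$ presents no anomaly after $\sigma$. So $w$ is quiet for $M$ at $\sigma$. Let $\gamma<\beta$ be an ordinal and let $n$ be given. By proposition 7.3, there is a world $v\neq w$ in $[w|n]$ with $s(v)\geq\gamma$. The departure $\tau$ from $w$ that $v$ presents is longer than $n$ and has $s(\tau)\geq\gamma$. By the induction hypothesis, $\tau\in K_\gamma$. So $w$ is a $\beta$-witness at $\sigma$.

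$2\Rightarrow3$. Let $M$ be supported. By proposition 9, the values of $\rho$ are bounded by a countable ordinal. For each countable ordinal $\alpha>0$, fix ordinals $0=\alpha_0\leq\alpha_1\leq\dots$ below $\alpha$ such that each ordinal below $\alpha$ is at most some $\alpha_n$.

*The construction.* I partition the histories into blocks called **regions**, each with a **rank** and a **bit**. A region of rank $\alpha$ will be started at $\sigma$ only if:

> (∗) either $\alpha$ is an ordinal, $\alpha\geq\rho(\sigma)$, and $\sigma\in K_\alpha$; or $\alpha=\rho(\sigma)$ and $\alpha$ is non-ordinal.

By support, $\alpha=\rho(\sigma)$ always satisfies (∗), and $K_0$ contains every history. Start a region at $()$ with rank $\rho(())$ and bit 0.

Suppose that a region $R$ is started at $\sigma$ with rank $\alpha$. Let
$$S=\{\theta\sqsupseteq\sigma:\rho(\theta)=\alpha\},$$
which is empty or is a block with root $\sigma$.

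Case A: $\alpha$ is non-ordinal. Let $R=S$. At each exit $\tau$, start a region with rank $\rho(\tau)$ and the *same* bit.

Case B: $\alpha$ is an ordinal. Call $\tau$ a **stem** just in case $\tau$ is minimal among the extensions of $\sigma$ outside $S$, $\tau\in K_\alpha$, and either $\tau=\sigma$ or $M$ does not retract at $\tau$. If $S$ is empty, then $\sigma$ is a stem, by (∗). For each stem $\tau$, choose an $\alpha$-witness $w_\tau$ at $\tau$, and call $\{\theta:\tau\sqsubseteq\theta\sqsubset w_\tau\}$ its **spine**. Let $R$ be the union of $S$ and the spines.

If $\alpha=0$, then $S$ contains all extensions of $\sigma$, and there are no exits. Otherwise, for each exit $\tau$ of length $n$, let $\beta_\tau$ be the greatest of $\alpha_0,\dots,\alpha_n$ such that $\tau\in K_{\beta_\tau}$. Start a region at $\tau$ with rank $\max(\rho(\tau),\beta_\tau)$ and the *opposite* bit.

In both cases the new ranks satisfy (∗). They are also less than $\alpha$, since exits lie outside $S$. So the regions partition the histories, and each world settles in one. Let $h$ and $b$ give the rank and bit of the region in which a history lies or a world settles.

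Let $Y=\{w:b(w)=1\}$. Let $N(\theta)$ be '?' if $M(\theta)$ is. Otherwise let it be $M(\theta)\cap Y$ or $M(\theta)\setminus Y$, according as $b(\theta)$ is 1 or 0. Then $N$ stabilizes in each world to the true answer to $P\wedge Y$. That its outputs are nonempty is checked at the end.

Claim I: $N$ retracts only at exits of regions of ordinal rank.

The bit changes only there. Method $M$ does not retract within $S$ or along a spine, except possibly at the root of the region. Nor does it retract at an exit in case A, since $\rho$ is a budget.

Claim II: each member $\theta$ of a region $R$ of ordinal rank $\alpha$ is presented by a world that settles in $R$.

This is clear on spines. If $\theta\in S$, then by support there is an $\alpha$-witness $w$ at $\theta$. Either $w$ stays in $S$, or its first history $\tau$ beyond $\theta$ and outside $S$ is a stem. In the latter case $w_\tau$ presents $\theta$ and settles in $R$.

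Claim III: if $\theta$ is in a region $R$ of rank $\alpha$ and $\beta<\alpha$ is an ordinal, then some exit $\tau\sqsupset\theta$ of $R$ has $h(\tau)\geq\beta$.

Suppose that $\theta$ is on a spine, and choose $n$ with $\alpha_n\geq\beta$. The spine's witness has a departure $\tau\in K_{\alpha_n}$ whose length exceeds both $n$ and the length of $\theta$. This $\tau$ is an exit, and $\beta_\tau\geq\alpha_n$. Suppose instead that $\theta\in S$. By proposition 9.3, some exit $\tau\sqsupset\theta$ of $S$ has $\rho(\tau)\geq\beta$. Either $\tau$ is an exit of $R$, with $h(\tau)\geq\rho(\tau)$, or $\tau$ is a stem and the preceding case applies.

*Computing simplicity.* I show that $s=h$ in $P\wedge Y$, on both histories and worlds, by induction on rank. Let $R$ have rank $\alpha$. By the induction hypothesis, $s=h$ on all histories and worlds that extend an exit of $R$. This has two consequences.

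(i) By claim III, $s(\theta)\geq\beta$ for each $\theta\in R$ and each ordinal $\beta<\alpha$.

(ii) If $\tau$ is an exit of $R$ and $v\in[\tau]$ presents no anomaly after $\tau$, then $b(v)=b(\tau)$. For beyond $\tau$ the bit changes only at exits of regions of ordinal rank, and these are anomalies.

Let $w$ settle in $R$. Suppose for reductio that $s(w)=\gamma<\alpha$, and let $\theta_0$ witness (s1) and (s2). Choose $\theta\in R$ along $w$ with $\theta\sqsupseteq\theta_0$. By proposition 7.2, complexity is $\gamma$ along $w$ from $\theta_0$ onward. There are three cases.

Case 1: $\alpha$ is non-ordinal. Then (i) gives $s(\theta)\geq\alpha>\gamma$. Contradiction.

Case 2: $\alpha$ is an ordinal, and some ordinal $\beta$ satisfies $\gamma\leq\beta<\alpha$. By claim III, there is an exit $\tau\sqsupset\theta$ with $s(\tau)\geq\beta$. Proposition 8 supplies $v\in[\tau]$ with $s(v)\geq\beta$ and no anomaly after $\tau$. By (ii), $b(v)=b(\tau)\neq b(w)$. This contradicts (s1).

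Case 3: $\alpha$ is a limit ordinal and $\gamma=\overleftarrow{\alpha}$. By claim III, there is an exit $\tau\sqsupset\theta$. Proposition 8 supplies $\tau'\sqsupseteq\tau$ and $v\in[\tau']$ such that $s(v)=s(\tau')$ and complexity is non-ordinal from $\tau$ up to, but not including, $\tau'$. Complexity is $\gamma$ from $\theta_0$ to $\theta$, and by (i) it is at least $\gamma$ from $\theta$ to $\tau^-$. So $\tau'$ is $\gamma$-dry given $\theta_0$. By (s2), $v$ and $w$ have the same answer. But by (ii) their bits differ. Contradiction.

Hence $s(w)\geq\alpha$. For the reverse inequality, choose $\theta\in R$ along $w$ at which $N$ outputs the answer true in $w$. Each $v\in[\theta]$ with $s(v)\geq\alpha$ settles in $R$, by the induction hypothesis. By claim I, $N$ does not retract after $\theta$ in $v$, so $v\in N(\theta)$. Thus (s1) holds at $\theta$.

For (s2), let $\alpha$ be non-ordinal and let $\tau$ be $\alpha$-dry given $\theta$. If $\tau\in R$, then $s(\tau)\geq\alpha$ by (i), and (s1) suffices. Otherwise, consider the histories from $\theta$ up to, but not including, $\tau$. Those in $R$ have the non-ordinal rank $\alpha$. The others have $h=s<\alpha$, so their ranks are non-ordinal by dryness. By claim I, $N(\tau)=N(\theta)$. Each $v\in[\tau]$ with $s(v)\geq s(\tau)$ has $h(v)=h(\tau)$, so it settles in the region containing $\tau$. By claim I again, $v\in N(\tau)$. Thus (s2) holds, and $s(w)=\alpha$.

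It follows that $s(\theta)\leq\alpha$ for each $\theta\in R$. Equality holds by claim II if $\alpha$ is an ordinal, and by (i) if it is not. This completes the induction.

The anomalies of $P\wedge Y$ are therefore exactly the exits of regions of ordinal rank. By claim I, $N$ retracts only at anomalies. By proposition 8, each output of $N$ other than '?' is retained forever in some world, so it is nonempty and is an answer to $P\wedge Y$. So $N$ is an efficient solution that induces $M$, and $s(())=h(())=\rho(())$. $\dashv$

**Proof of proposition 6.** Among the refined answers that are included in $A$ and meet $[\sigma]$, choose $D$ preceded by no other. The closure of $D\cap[\sigma]$ is included in $A\cap[\sigma]$, so by the choice of $D$ it meets no other refined answer. Hence $D\cap[\sigma]$ is closed, and it has empty interior.

In the decision problem for $D$, the worlds in $D\cap[\sigma]$ therefore have simplicity 1, and the other worlds in $[\sigma]$ have simplicity 0. So a world in $D\cap[\sigma]$ presents no anomaly after $\sigma$, and $N_D$ cannot retract there. Since $N_D$ converges to $D$ in that world, $N_D(\sigma)\neq\neg D$. $\dashv$

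## 0.9 Appendix II: Lemmas

**Proposition 7 (simplicity lemma)** *Let $\beta$ be an ordinal.*

1. *If $\beta\leq s(\sigma)$, then some $w\in[\sigma]$ has $s(w)\geq\beta$. In particular, an ordinal complexity is attained by some world.*
2. *If $\sigma$ witnesses (s1) and (s2) for $s(w)=\alpha$, then $s(\theta)=\alpha$ whenever $\sigma\sqsubseteq\theta\sqsubset w$.*
3. *If $\beta<s(w)$, then each history of $w$ is presented by some $v$ with $s(v)\geq\beta$ and $A_v\neq A_w$.*

Part 1 is trivial for $\beta=0$. Each ordinal $\beta>0$ has an immediate predecessor among the extended ordinals. If all worlds in $[\sigma]$ had simplicity below $\beta$, that predecessor would bound $s(\sigma)$.

For part 2, each $v\in[\sigma]$ with $s(v)\geq\alpha$ has $A_v=A_w$, so $\sigma$ witnesses $s(v)=\alpha$ as well. Hence $\alpha=s(w)\leq s(\theta)\leq s(\sigma)\leq\alpha$.

If part 3 failed, (s1) would hold for $\beta$, while (s2) is vacuous for ordinals. So $s(w)\leq\beta$. $\dashv$

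**Proposition 8 (anomaly-free worlds)** *Let $\beta$ be an ordinal with $\beta\leq s(\sigma)<\infty$. Then there are $\tau\sqsupseteq\sigma$ and $w\in[\tau]$ such that $s(w)=s(\tau)\geq\beta$, and $s(\theta)$ is non-ordinal whenever $\sigma\sqsubseteq\theta\sqsubset\tau$. In particular, $w$ presents no anomaly after $\sigma$.*

**Corollary:** *Two efficient solutions to a problem never output different answers at the same history. The same holds for two piece-meal efficient solutions.*

Choose $v\in[\sigma]$ with $s(v)\geq\beta$, by proposition 7.1. If complexity takes an ordinal value along $v$ from $\sigma$ onward, let $\tau$ be the first such history, and let $w\in[\tau]$ attain $s(\tau)$. Otherwise let $w=v$, and use proposition 7.2 to choose $\tau\sqsupseteq\sigma$ along $v$ with $s(\tau)=s(v)$.

For the corollary, an efficient solution that outputs an answer at $\sigma$ retains it in $w$, so that answer is $A_w$. In the piece-meal case, apply this to the decision problem for one of the two outputs. $\dashv$

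**Proposition 9 (budget lemma)**

1. *$M$ has a budget just in case $M$ is bounded, in which case it has one whose values are countable ordinals.*
2. *If $M$ is bounded, the pointwise minimum $\rho$ of its budgets is a budget.*
3. *If $\beta<\rho(\sigma)$ is an ordinal, then some $\tau\sqsupset\sigma$ satisfies $\beta\leq\rho(\tau)<\rho(\tau^-)=\rho(\sigma)$.*

Part 1: a budget drops at each retraction, so its existence implies boundedness. Conversely, write $\tau\prec\sigma$ when $\tau\sqsupset\sigma$ and $M$ retracts at $\tau$. If $M$ is bounded, then $\prec$ is a well-founded relation on a countable set. Its rank function is a budget with countable ordinal values.

Part 2: a minimum of non-increasing functions is non-increasing. If $M$ retracts at $\tau$, choose a budget $h$ with $h(\tau^-)=\rho(\tau^-)$. Then $\rho(\tau^-)$ is an ordinal, and $\rho(\tau)\leq h(\tau)<\rho(\tau^-)$.

Part 3: let $S=\{\theta\sqsupseteq\sigma:\rho(\theta)=\rho(\sigma)\}$. Method $M$ retracts at no member of $S$, except possibly $\sigma$. If every exit of $S$ had $\rho<\beta$, then lowering $\rho$ to the ordinal $\beta$ throughout $S$ would leave a budget. This contradicts minimality. $\dashv$

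**Proposition 10 (projection lemma)** *A bold solution $M$ to any problem is projective just in case it is time-admissible, and just in case it is Bayesian.*

Let $t_M(w)$ be the least $n$ such that $M(w|m)=A_w$ for all $m\geq n$. Suppose that no world is quiet at $\sigma$. Choose $w\in[\sigma]$ minimizing $n=t_M(w)$. Then $n$ exceeds the length of $\sigma$. Changing the single output at $w|(n-1)$ to $A_w$ hastens convergence in $w$ and delays it nowhere. So $M$ is not time-admissible.

Conversely, let $M$ be projective, and suppose that some solution $M'$ has $t_{M'}(w)<t_M(w)=n$. Then $M$ and $M'$ disagree at $w|(n-1)$. A world $v$ that is quiet for $M$ there has $t_M(v)\leq n-1<t_{M'}(v)$. So $M$ is time-admissible.

Next, the answers to a solvable problem are countable unions of closed sets, so they are measurable. Suppose that $M$ is Bayesian with prior $p$ and that no world is quiet at $\sigma$. Then $[\sigma]$ is partitioned by the sets $[\tau]$, where $\tau$ ranges over the first retractions after $\sigma$. For each of them, $p(M(\sigma)\mid[\tau])<1/2$. Averaging gives $p(M(\sigma)\mid[\sigma])<1/2$. Contradiction.

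Finally, let $M$ be projective. List the histories as $\sigma_0,\sigma_1,\dots$, with each after its proper initial segments. Choose $w_n$ quiet at $\sigma_n$, and let $p$ be the mixture that gives weight $2\cdot3^{-n-1}$ to the point mass at $w_n$. Given $\sigma=\sigma_k$, let $n\leq k$ be least such that $w_n\in[\sigma]$. Both $\sigma_n$ and $\sigma$ lie along $w_n$, and the order of the list gives $\sigma_n\sqsubseteq\sigma$. Since $w_n$ is quiet at $\sigma_n$, we have $w_n\in M(\sigma)$. Hence
$$p(M(\sigma)\mid[\sigma])\;\geq\;\frac{3^{-n}}{\sum_{j\geq n}3^{-j}}\;=\;\frac23.\qquad\dashv$$

**Proposition 11 (team lemma)** *Let $\Sigma$ be a set of nonempty histories such that, for each $\tau\in\Sigma$, the set $\Sigma$ accumulates at some world $u_\tau\in[\tau^-]\setminus[\tau]$. Then $\Sigma$ can be partitioned into sets $Z$ of pairwise incomparable histories such that, for each $\tau\in Z$, the set $Z$ accumulates at $u_\tau$.*

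Build the classes in stages. At each stage only finitely many histories have been assigned, and each class $Z$ satisfies:

> (†) the members of $Z$ are pairwise incomparable, and no $u_\tau$ with $\tau\in Z$ presents a member of $Z$.

List the countably many pairs $(\tau,n)$ with $\tau\in\Sigma$ and $n$ a natural number, and treat one at each stage.

To treat $(\tau,n)$, first put $\tau$ into a new class by itself if it is unassigned. This respects (†), since $u_\tau\notin[\tau]$. Let $Z$ be the class containing $\tau$, and let $u=u_\tau$. Choose $m\geq n$ greater than the length of every assigned history, and so large that no $u_\theta\neq u$ with $\theta\in Z$ presents $u|m$. Since $\Sigma$ accumulates at $u$, some $\tau'\in\Sigma$ properly extends $u|m$ and is not presented by $u$. It is unassigned, by its length. Add it to $Z$.

It remains to check (†). The old members of $Z$ are shorter than $m$ and are not presented by $u$, so they are incomparable with $u|m$. Hence they are incomparable with $\tau'$. They are also not presented by $u_{\tau'}$, which presents the parent of $\tau'$ and hence presents $u|m$. The new member $\tau'$ is not presented by $u$, by choice. It is not presented by any other old $u_\theta$, by the choice of $m$. And it is not presented by $u_{\tau'}$, by hypothesis.

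In the limit, each member of $\Sigma$ is assigned, and each class consists of pairwise incomparable histories. The treatment of the pairs $(\tau,n)$, for all $n$, ensures that the class containing $\tau$ accumulates at $u_\tau$. $\dashv$
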